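# Distributed Continuous-Time Optimization on Jointly Connected Networks: A Memory Gap Between Exponentially Stable Lipschitz and Finite-Time Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Signum and fractional-power terms are usually put into distributed optimization algorithms to obtain finite-time convergence. This paper shows that they can also achieve an asymptotic goal that no Lipschitz algorithm with a bounded number of states per agent can achieve. We consider $n$ agents with a decision variable in $\mathbb R^m$, on all jointly connected switching graphs with dwell time $\tau$ and a given connectivity period $T\ge 2n\tau$. First, a lower bound is proved for differential equations that are Lipschitz in the states and the cost data, uniformly in time. If such an algorithm finds the exact minimizer of quadratic costs, and its solutions are uniformly bounded and uniformly exponentially stable, then the number $d$ of states per agent satisfies $d+m>(n/16)^{1/3}$. This holds for undirected graphs, even if the agents have labels, a common clock, and the whole history of the graph. Second, for every Hölder exponent $\alpha<1$, an algorithm with finite-time terms, labels and a common clock meets the same convergence and stability requirements with $3m$ states per agent, on directed graphs as well.**

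***Index Terms*—Distributed optimization, finite-time convergence, lower bounds, multi-agent systems, state dimension, switching graphs.**

## I. Introduction

In distributed optimization, each agent knows one convex function, and the network must find a minimizer of the sum. Ideally, an algorithm should be exact while the graph keeps switching, should recover from a disturbance of its states at a fixed rate, and should use a number of states per agent that does not grow with the network.

The standard smooth designs each give up one of these properties. Articles [2], [3] use vanishing gradient gains, so recovery becomes slower as time passes. Articles [4], [5] use constant gains, but rely on a conserved sum that a disturbance changes permanently. The proportional-integral algorithms of [6], [7] need no initialization, but their equilibria depend on the graph, so a switch starts a new transient. The same dependence occurs in the self-healing discrete-time methods of [8]. Article [9] surveys these trade-offs for averaging.

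Nonsmooth designs behave differently. Lin, Ren and Farrell [1] coupled the agents through the signs of their relative states, as [10] had done for average tracking. On graphs that are connected at every instant, the first algorithm of [1] is exact for quadratic-like costs, with constant gains, no auxiliary states and no initialization. This raises the question of whether finite-time mechanisms provide anything besides speed. A Lipschitz system cannot reach an equilibrium in finite time [11], but that fact does not prevent a nonlinear Lipschitz controller with a few additional states from meeting the same asymptotic specifications.

This paper answers the question for jointly connected graphs whose connectivity period is at least $2n$ dwell times.

First, we prove that every Lipschitz algorithm that is exact on quadratic costs, with uniformly bounded and uniformly exponentially stable solutions, has more than $(n/16)^{1/3}-m$ states per agent (Theorem 1). The right-hand side may be nonlinear, nondifferentiable and time-varying. It may contain saturations, dead zones, projections and maxima, and the internal states need not converge.

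Second, we show that $3m$ states suffice once Lipschitz continuity is relaxed to Hölder continuity of any exponent below one (Theorem 2). The construction uses labels and a common clock, both of which the lower bound also allows. The lower bound is the main result. Its proof uses graphs that are disconnected at each instant, so it does not cover the narrower graph class of [1].

The gap comes from the fact that a finite-time term can erase the content of a state, whereas a Lipschitz flow is invertible. When two agents of a Lipschitz algorithm meet, they can rearrange what they know, but together they cannot forget any of it. We use this to schedule the meetings so that one false piece of information is never detected, to first order.

The closest earlier results known to us concern other models. Article [12] bounds the convergence time of smooth discrete-time averaging with one state per agent. Article [13] gives self-stabilizing digital algorithms for anonymous dynamic networks, with memory that grows with $n$. We know of no published state-dimension bound for general Lipschitz algorithms.

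Several ideas are borrowed. Measuring information by ranks of derivatives follows Abelson [14], and the role of erasure in computation was identified by Landauer [15] and Bennett [16]. Adversaries that offer only unproductive edges appear in [17]. The polynomial spaces below belong to the theory of minimal bases [18], and one step adapts the locking-sequence argument of [19]. The construction in Section IV combines max-consensus [20] with fixed-time feedback [21].

## II. Notation and Preliminaries

Let $\mathcal I=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. For a real vector space $E$, the space of polynomials in $\zeta$ with coefficients in $E$ and degree less than $k$ is denoted by $E[\zeta]_{<k}$. We write $s_+=\max\{s,0\}$. Scalar functions act on vectors componentwise.

The communication graph is $\mathcal G(t)$, and $N_i(t)$ is the set of agents from which agent $i$ receives information. Two constants $\tau>0$ and $T\ge 2n\tau$ are fixed throughout.

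*Assumption 1:* The graph is piecewise constant, and its switching times are at least $\tau$ apart. In every interval of length $T$, the edges that are present throughout some subinterval of length $\tau$ form a strongly connected graph.

Such a switching signal is called *admissible*. We use three standard facts. The first is Grönwall's inequality in both directions of time.

*Lemma 1:* Let $v$ and $\tilde v$ solve the same differential equation on $[t,t+\tau]$ and remain in a set on which the right-hand side is $L$-Lipschitz in the state. Then

$$e^{-L\tau}\|v(t)-\tilde v(t)\|\le\|v(t+\tau)-\tilde v(t+\tau)\|\le e^{L\tau}\|v(t)-\tilde v(t)\|.$$

*Lemma 2: [22]* A Lipschitz map from an open subset of $\mathbb R^p$ to $\mathbb R^q$ is differentiable almost everywhere.

*Lemma 3: [23]* Let $f$ be convex with an $L$-Lipschitz gradient, and suppose that it has a minimizer on a closed convex set $\mathcal H\subseteq\mathbb R^m$. Let $P_{\mathcal H}$ be the projection onto $\mathcal H$. If $0<h<2/L$, the iteration $\xi\mapsto P_{\mathcal H}(\xi-h\nabla f(\xi))$ converges to such a minimizer from every starting point.

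## III. Distributed Continuous-Time Optimization With Lipschitz Algorithms

Agent $i$ has a state $w_i\in\mathbb R^d$, whose first $m$ components form its estimate $x_i$ of a minimizer of $\sum_{i=1}^n f_i$. For a lower bound it is enough to consider the costs

$$f_i(s)=\tfrac12\|s-\theta_i\|^2,\qquad \theta=(\theta_1,\dots,\theta_n)\in\Theta, \tag{1}$$

where $\Theta$ is the closed unit ball of $\mathbb R^{nm}$. The minimizer is $\bar\theta=\frac1n\sum_i\theta_i$.

Put $v_i=(\theta_i,w_i)\in\mathbb R^D$, where $D=d+m$. An algorithm is a system

$$\dot w_i=\Phi_i\big(t,v_i,(v_j)_{j\in N_i(t)}\big),\qquad i\in\mathcal I, \tag{2}$$

that is piecewise continuous in $t$. The function $\Phi_i$ may depend in any way on $i,n,\tau,T$ and on the entire graph up to time $t$. The designer also chooses an initial state, which may be any Lipschitz function of $\theta$. The resulting solution $w(t;\theta)$ is called *nominal*.

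*Assumption 2:* On every bounded set, $\Phi_i$ is Lipschitz in $(v_i,(v_j)_{j\in N_i(t)})$, with a constant independent of $t$ and of the switching signal.

For example, this holds if $\Phi_i$ is uniformly Lipschitz in the states and in $\nabla f_i(x_i)=x_i-\theta_i$.

*Assumption 3:* There are constants $M,\delta_0>0$ and a function $\beta$ with $\lim_{t\to\infty}\beta(t)=0$ such that the following statements hold for every undirected admissible signal and all $\theta,\theta'\in\Theta$.

(a) The nominal solution exists for all $t\ge0$, and $x_i(t;\theta)\to\bar\theta$ for all $i$.

(b) $\|w(t;\theta)\|\le M$ and $\|w(t;\theta)-w(t;\theta')\|\le M\|\theta-\theta'\|$ for all $t\ge0$.

(c) If $\tilde w$ solves (2) with data $\theta$, and $\|\tilde w(t_0)-w(t_0;\theta)\|\le\delta\le\delta_0$ at some time $t_0$, then

$$\|\tilde x_i(t_0+t)-x_i(t_0+t;\theta)\|\le\beta(t)\,\delta,\qquad t\ge0,\ i\in\mathcal I.$$

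Part (c) asks only that the estimates recover from a small disturbance. The other states need not recover. Exponential stability is a sufficient condition, as follows.

*Lemma 4:* Let Assumption 2 hold, and let the nominal solutions be uniformly bounded. Suppose that there are $c,\lambda,\delta_0>0$, independent of $\theta$, $t_0$ and the signal, such that the solutions $\tilde w$ in Assumption 3(c) satisfy

$$\|\tilde w(t_0+t)-w(t_0+t;\theta)\|\le ce^{-\lambda t}\delta.$$

Then Assumptions 3(b) and 3(c) hold.

*Proof:* Only the Lipschitz estimate in (b) needs proof. Choose $T_1>0$ with $ce^{-\lambda T_1}\le\frac12$, and let $\Delta_r=\|w(rT_1;\theta)-w(rT_1;\theta')\|$.

Suppose that $\Delta_r\le\delta_0$. Consider the solution with data $\theta$ that starts from $w(rT_1;\theta')$. On $[rT_1,(r+1)T_1]$ it stays within $c\Delta_r$ of $w(\cdot;\theta)$, and it ends within $\Delta_r/2$ of it. By Grönwall's inequality it also stays within $C\|\theta-\theta'\|$ of $w(\cdot;\theta')$, for a uniform constant $C$. Hence

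$$\Delta_{r+1}\le\tfrac12\Delta_r+C\|\theta-\theta'\|.$$

Enlarge $C$ so that $\Delta_0\le C\|\theta-\theta'\|$. If $2C\|\theta-\theta'\|\le\delta_0$, induction gives $\Delta_r\le2C\|\theta-\theta'\|$. The estimate then holds at all times with constant $(2c+1)C$. Subdividing segments in $\Theta$ extends it to all $\theta,\theta'$. ■

### A. Exchanges of Subspaces

This subsection and the next are purely algebraic. In both, we assume that

$$16D^3\le n, \tag{3}$$

and that $E$ is a real vector space of finite dimension $N\ge n-1$. Set

$$q=\lceil\sqrt{2nD}\,\rceil,\qquad \kappa=D+1+q.$$

By (3),

$$D(\kappa-1)\le D(D+1)+\sqrt{2nD^3}\le\frac n8+\frac n{\sqrt8}<\frac n2. \tag{4}$$

A *configuration* is a list $K=(K_1,\dots,K_n)$ of subspaces of $E$, each of codimension at most $D$. Later, $K_i$ will consist of the changes of the data that agent $i$ cannot see. A configuration $K'$ arises from $K$ by an *exchange at* $\{i,j\}$ if

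$$K_i'\cap K_j'=K_i\cap K_j,\qquad K_l'=K_l\quad(l\ne i,j). \tag{5}$$

To measure a configuration, assign a real number $z_l$ to each agent. For $z\in\mathbb R^n$ and $0\le k\le\kappa$, define

$$S_k(K,z)=\{X\in E[\zeta]_{<k}: X(z_l)\in K_l\text{ for all }l\in\mathcal I\},$$

$$s_k(K)=\min_{z}\dim S_k(K,z).$$

Call $z$ *regular* for $K$ if it attains this minimum for every $k\le\kappa$. Each $S_k(K,z)$ is the kernel of a matrix that is polynomial in $z$, so the regular points form an open dense set.

A pair $\{i,j\}$ is *safe* for $K$ if some regular $z$ has $z_i=z_j$. Such a $z$ is called a *witness*.

*Lemma 5:* For each $i$, fewer than $n/2$ of the pairs $\{i,j\}$ are unsafe.

*Proof:* Choose a regular $z$ with distinct coordinates. Let $\pi:E\to E/K_i$ be the quotient map, and put

$$U_k=\{X\in E[\zeta]_{<k}:X(z_l)\in K_l\text{ for all }l\ne i\}.$$

For $u\in\mathbb R$, let $z^u$ be $z$ with its $i$th coordinate replaced by $u$. Then

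$$\dim S_k(K,z^u)=\dim U_k-\dim\{\pi X(u):X\in U_k\}. \tag{6}$$

The spaces $U_k$ increase with $k$. We can therefore choose $X_1,\dots,X_\rho\in U_\kappa$, with $\rho\le D$, so that for each $k$ an initial part of this list lies in $U_k$ and gives a basis of $\{\pi X(z_i):X\in U_k\}$. For $k=\kappa$ we use the whole list.

Some $\rho\times\rho$ minor of $[\pi X_1(u),\dots,\pi X_\rho(u)]$ is nonzero at $u=z_i$. (If $\rho=0$, take the minor to be $1$.) This minor is a polynomial in $u$ of degree at most $D(\kappa-1)$.

Wherever the minor is nonzero, all the columns are independent. By (6), $\dim S_k(K,z^u)\le s_k(K)$ for every $k$, so $z^u$ is regular. Since the numbers $z_j$ are distinct, at most $D(\kappa-1)$ of them are roots. The claim follows from (4). ■

*Lemma 6:* Let $K'$ arise from $K$ by an exchange at a safe pair with witness $z$. Then, for every $k\le\kappa$,

$$S_k(K',z)=S_k(K,z),\qquad s_k(K')\le s_k(K).$$

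If all these inequalities are equalities, then $z$ is regular for $K'$.

*Proof:* Since $z_i=z_j$, the conditions at $i$ and $j$ together say that $X(z_i)\in K_i\cap K_j$. By (5), the exchange leaves this condition and all the others unchanged. The remaining statements follow from the definition of $s_k$. ■

### B. A Subspace That Remains Undetected

Let $L_k(K,z)\subseteq E$ be the space of coefficients of $\zeta^{k-1}$ in elements of $S_k(K,z)$. For regular $z$, its dimension is

$$\ell_k=s_k(K)-s_{k-1}(K).$$

Multiplication by $\zeta$ shows that $L_k(K,z)\subseteq L_{k+1}(K,z)$.

*Lemma 7:* There is an index $k$ with $1\le k<\kappa$ and $\ell_k=\ell_{k+1}>0$.

*Proof:* The integers $N-\ell_k$ are nonnegative and nonincreasing. Since $S_\kappa$ is defined by at most $nD$ linear equations,

$$\sum_{k=1}^{\kappa}(N-\ell_k)=\kappa N-s_\kappa(K)\le nD.$$

If these integers decreased strictly for $D+1\le k\le\kappa$, their sum would be at least $q(q+1)/2>nD$. Hence $\ell_k=\ell_{k+1}$ for some $k$ with $D+1\le k<\kappa$. For this $k$, since $n>D+1$,

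$$N-\ell_k\le\frac{nD}{D+1}<n-1\le N.\qquad ■$$

*Lemma 8:* Let $k$ be as in Lemma 7.

(a) There is a subspace $E_0\ne\{0\}$ such that $L_k(K,z)=E_0$ and $S_k(K,z)\subseteq E_0[\zeta]_{<k}$ for every regular $z$.

(b) If $\{i,j\}$ is safe, then for all $y,y'\in E_0$ there is $y''\in E_0$ with

$$y''-y\in K_i,\qquad y''-y'\in K_j. \tag{7}$$

*Proof:* (a) Let $\mathcal S$ be the set of all polynomials

$$X(\zeta;z)=\sum_{r=0}^{k-1}X_r(z)\zeta^r$$

in $\zeta$ and $z$, with coefficients in $E$, such that

$$X(z_l;z)\in K_l\quad\text{for all }z\in\mathbb R^n,\ l\in\mathcal I. \tag{8}$$

At a point where a polynomial matrix has its maximal rank, Cramer's rule provides polynomial kernel vectors whose values span the kernel. Thus, for regular $z$,

$$S_k(K,z)=\{X(\cdot;z):X\in\mathcal S\}. \tag{9}$$

We first treat the leading coefficient. Let $\partial_i$ denote differentiation in $z_i$ with $\zeta$ fixed. Differentiating (8) gives $(\partial_iX)(z_l;z)\in K_l$ for $l\ne i$. Therefore

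$$(\zeta-z_i)\,\partial_iX(\zeta;z)\in S_{k+1}(K,z).$$

Taking the coefficient of $\zeta^k$, we obtain, at every regular $z$,

$$\partial_iX_{k-1}(z)\in L_{k+1}(K,z)=L_k(K,z). \tag{10}$$

Fix a regular $z^0$ and put $E_0=L_k(K,z^0)$. By (9), there are elements of $\mathcal S$ whose coefficients $X_{k-1}(z)$ form a basis of $L_k(K,z)$ on a small ball around $z^0$. Let $B(z)$ be the matrix of this basis.

By (10), $\partial_iB=BG_i$ with continuous matrices $G_i$. If a covector $\eta$ satisfies $\eta B(z^0)=0$, then $\eta B$ solves a homogeneous linear differential equation along every segment from $z^0$, and so vanishes on the ball. Hence $L_k(K,z)=E_0$ on the ball. Since $X_{k-1}$ is a polynomial, it takes values in $E_0$ on all of $\mathbb R^n$, for every $X\in\mathcal S$.

We next treat the other coefficients. Given $X\in\mathcal S$, define

$$Y=\zeta^2\partial_\zeta X-(k-1)\zeta X+\sum_{i=1}^nz_i^2\,\partial_iX.$$

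The terms of degree $k$ in $\zeta$ cancel. Moreover,

$$Y(z_l;z)=\sum_{i=1}^nz_i^2\frac{\partial}{\partial z_i}\big[X(z_l;z)\big]-(k-1)z_lX(z_l;z)\in K_l.$$

Thus $Y\in\mathcal S$. For $0\le r\le k-2$,

$$Y_{r+1}=(r-k+1)X_r+\sum_{i=1}^nz_i^2\,\partial_iX_{r+1}.$$

Suppose that the coefficient of $\zeta^{r+1}$ takes values in $E_0$ for every element of $\mathcal S$. Since $r-k+1\ne0$, the last identity shows that $X_r$ does too. By downward induction, all coefficients take values in $E_0$.

By (9), $S_k(K,z)\subseteq E_0[\zeta]_{<k}$ for every regular $z$. Finally, $L_k(K,z)=E_0$ because both spaces have dimension $\ell_k>0$.

(b) Consider the evaluation map

$$\mathrm{ev}_z:E_0[\zeta]_{<k}\to\bigoplus_{l=1}^nE_0/(K_l\cap E_0),\qquad X\mapsto(X(z_l))_{l\in\mathcal I}.$$

By (a), its kernel is $S_k(K,z)$ for regular $z$. Its rank is therefore the same at all regular points.

Take a regular $z$ with distinct coordinates. By interpolation, any element of the target is represented by a polynomial with coefficients in $E_0$, of some degree $r$. If $r\ge k$, use $L_k(K,z)=E_0$ to choose $X\in S_k(K,z)$ whose coefficient of $\zeta^{k-1}$ is the leading coefficient of that polynomial. Subtracting $\zeta^{r-k+1}X$ lowers the degree and represents the same element. Hence $\mathrm{ev}_z$ is onto at this point, and so at every regular point.

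Now take a witness $z$ for $\{i,j\}$. Choose $X$ whose $i$th and $j$th values represent $y$ and $y'$. Then $y''=X(z_i)=X(z_j)$ satisfies (7). ■

A *round* is a sequence of $n-1$ pairs that form a spanning tree of $\mathcal I$. A *schedule* is an infinite concatenation of rounds, and a *prefix* is a finite initial part of a schedule.

*Proposition 1:* Suppose that a configuration $K(\sigma)$ is assigned to every prefix $\sigma$, and that $K(\sigma e)$ arises from $K(\sigma)$ by an exchange at $e$ whenever $\sigma e$ is a prefix. Then there are a subspace $E_0\ne\{0\}$ and a schedule $\sigma_0e_1e_2\cdots$ with the following property. For every $r\ge0$, with $\sigma_r=\sigma_0e_1\cdots e_r$, the conclusion of Lemma 8(b) holds for this $E_0$, the configuration $K(\sigma_r)$ and the pair $e_{r+1}$.

*Proof:* Choose a prefix $\sigma_0$ that minimizes the nonnegative integer $\sum_{k\le\kappa}s_k(K(\sigma))$.

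Given $\sigma_r$, the pairs of its unfinished round form a disconnected forest, possibly with no edges. Take an agent $i$ in a smallest component. At least $n/2$ agents lie outside that component, so by Lemma 5 one of them forms a safe pair with $i$. Call this pair $e_{r+1}$. It creates no cycle, so the construction produces a schedule.

By Lemma 6, none of the numbers $s_k(K(\sigma_r))$ increases with $r$. By the choice of $\sigma_0$, they are all constant. One index $k$ from Lemma 7 therefore serves for every $r$.

A witness for $e_{r+1}$ is regular for both $K(\sigma_r)$ and $K(\sigma_{r+1})$, and gives the same space $S_k$ for both. Thus the subspace $E_0$ of Lemma 8(a) does not depend on $r$. Lemma 8(b) completes the proof. ■

### C. Lower Bound on the Number of States

*Theorem 1:* Suppose that algorithm (2) satisfies Assumptions 2 and 3 for the costs (1). Then

$$d+m>\left(\frac n{16}\right)^{1/3}.$$

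In particular, the bound holds under Assumptions 2 and 3(a) if the nominal solutions are uniformly bounded and exponentially stable in the sense of Lemma 4.

*Proof:* Suppose instead that (3) holds. Turn each schedule into a switching signal by making each of its pairs, in turn, the only edge of the graph for time $\tau$. Every interval of length $T$ contains a complete round, so this signal is undirected and admissible.

For a prefix $\sigma$, let $v^\sigma(\theta)$ be the nominal value of $(v_1,\dots,v_n)$ at the end of $\sigma$. Let $x_1^\sigma(\theta)$ be the corresponding estimate of agent 1. By causality, these depend only on $\sigma$ and $\theta$.

*Step 1: An exact limiting family.* For every integer $p\ge1$, there is a prefix $\omega_p$ made of complete rounds such that

$$\sup_{\theta\in\Theta}\|x_1^{\omega_p\sigma}(\theta)-\bar\theta\|\le\frac1p\quad\text{for every prefix }\sigma. \tag{11}$$

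Otherwise, we could repeatedly extend the current prefix until the error exceeds $1/p$, finish the round, and add one more round. Along the resulting schedule, the supremum of the error would not tend to zero. But the errors tend to zero pointwise by Assumption 3(a), and they are uniformly Lipschitz on the compact set $\Theta$ by Assumption 3(b). Hence they tend to zero uniformly, a contradiction.

There are countably many prefixes. By Assumption 3(b), the Arzelà–Ascoli theorem and a diagonal argument, we may restrict $p$ to a subsequence along which

$$v^{\omega_p\sigma}\to V^\sigma\quad\text{uniformly on }\Theta,\text{ for every prefix }\sigma.$$

Each $V^\sigma$ is Lipschitz. By (11), its $x_1$-component is exactly $\bar\theta$.

*Step 2: Every meeting is an exchange.* While $e$ is the only edge, call $e$ and each remaining singleton a *block*. For each block $A$, the vector $v_A=(v_l)_{l\in A}$ obeys a closed differential equation, in which $\dot\theta_l=0$.

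Let $L$ be a Lipschitz constant for these equations on a bounded set that contains a unit neighborhood of all nominal solutions. Apply Lemma 1 and let $p\to\infty$. This gives

$$e^{-L\tau}\|V_A^\sigma(\theta)-V_A^\sigma(\theta')\|\le\|V_A^{\sigma e}(\theta)-V_A^{\sigma e}(\theta')\|\le e^{L\tau}\|V_A^\sigma(\theta)-V_A^\sigma(\theta')\|. \tag{12}$$

Let

$$E=\Big\{y\in\mathbb R^{nm}:\sum_iy_i=0\Big\},$$

which has dimension $(n-1)m$. By Lemma 2, there is $\theta^0\in E$ with $\|\theta^0\|<1$ at which the restrictions of all the maps $V^\sigma$ to $E\cap\Theta$ are differentiable.

Let $K_l(\sigma)\subseteq E$ be the kernel of the derivative of $V_l^\sigma$ at $\theta^0$. Its codimension is at most $D$. By (12), the derivatives of $V_A^\sigma$ and $V_A^{\sigma e}$ have the same kernel for every block $A$. This is exactly (5). Let $E_0$ and $\sigma_r$ be given by Proposition 1.

*Step 3: A disturbance at one agent.* Choose $y\in E_0$ and an agent $a$ with $y_a\ne0$. For small $\varepsilon>0$, let $\tilde\theta$ be $\theta^0$ with only its $a$th component changed, to $\theta_a^0+\varepsilon y_a$. The minimizer for $\tilde\theta$ is $\varepsilon y_a/n$.

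At the end of $\omega_p\sigma_0$, start a solution with data $\tilde\theta$ from

$$\tilde v_a=v_a^{\omega_p\sigma_0}(\theta^0+\varepsilon y),\qquad \tilde v_l=v_l^{\omega_p\sigma_0}(\theta^0)\quad(l\ne a).$$

By Assumption 3(b), its distance from the nominal solution for $\tilde\theta$ at that time is at most

$$2M\varepsilon\|y\|. \tag{13}$$

Let $\tilde v^{p,r}$ be its value at the end of $\omega_p\sigma_r$. We claim that, for every fixed $r$, there are vectors $y^{1,r},\dots,y^{n,r}\in E_0$ such that, for all $l$,

$$\limsup_{p\to\infty}\big\|\tilde v_l^{p,r}-V_l^{\sigma_r}(\theta^0+\varepsilon y^{l,r})\big\|=o(\varepsilon)\quad\text{as }\varepsilon\to0. \tag{14}$$

In words, each agent appears to first order to be in a correct steady state, although these steady states differ from agent to agent.

For $r=0$, take $y^{a,0}=y$ and $y^{l,0}=0$ for $l\ne a$.

Suppose that (14) holds for $r$, and let $e_{r+1}=\{i,j\}$. By Proposition 1, there is $y''\in E_0$ with

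$$y''-y^{i,r}\in K_i(\sigma_r),\qquad y''-y^{j,r}\in K_j(\sigma_r).$$

Set $y^{i,r+1}=y^{j,r+1}=y''$, and leave the other vectors unchanged. By differentiability at $\theta^0$, (14) remains true at stage $r$ with these new vectors.

All agents in a block $A$ now have the same vector, say $y^A$. During the next interval of length $\tau$, compare the disturbed solution on $A$ with the nominal solution for $\theta^0+\varepsilon y^A$ on $A$. The two obey the same closed equation, and the upper limit in $p$ of their initial distance is $o(\varepsilon)$.

For small $\varepsilon$ and large $p$, Grönwall's inequality keeps the disturbed solution in the unit neighborhood used in Step 2. It therefore exists on the whole interval, and the distance grows by a factor of at most $e^{L\tau}$. Letting $p\to\infty$ proves (14) for $r+1$.

*Step 4: The disturbance is not corrected.* The data $\theta^0+\varepsilon y^{1,r}$ belong to $E$ and so have mean zero. By Step 1 and (14),

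$$\limsup_{p\to\infty}\|\tilde x_1^{p,r}\|=o(\varepsilon).$$

On the other hand, (11) gives $x_1^{\omega_p\sigma_r}(\tilde\theta)\to\varepsilon y_a/n$. Assumption 3(c) and (13) now imply

$$\frac{\varepsilon\|y_a\|}{n}\le2M\varepsilon\|y\|\,\beta(r\tau)+o(\varepsilon).$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $r\to\infty$. This yields $y_a=0$, a contradiction. The last statement of the theorem follows from Lemma 4. ■

*Remark 1:* No differentiability of $\Phi_i$ was assumed. This matters because maxima and absolute values are typically nondifferentiable exactly at consensus. The proof differentiates only the dependence of the steady states on the data.

*Remark 2:* The left inequality in (12) says that a block cannot erase information. It can fail for algorithms with resets or sample-and-hold elements, which Theorem 1 does not cover. Delay equations are also outside the model (2). Nor does the theorem exclude algorithms whose recovery time grows without bound as the disturbance becomes smaller or occurs later.

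## IV. Distributed Continuous-Time Optimization With Finite-Time Terms

We now show that finite-time terms remove the obstruction. As in [1], we allow a common closed convex constraint set $\mathcal H$ and consider the problem

$$\text{minimize } f(s)=\frac1n\sum_{i=1}^nf_i(s)\quad\text{subject to } s\in\mathcal H. \tag{15}$$

The agents know their labels, the time, and $n,\tau,T$. Fix $\alpha\in(0,1)$, and define

$$\psi(s)=\operatorname{sgn}(s)\big(|s|^\alpha+s^2\big),\qquad \gamma=\frac1\tau\int_0^\infty\frac{ds}{s^\alpha+s^2}.$$

### A. Copying and Broadcasting

To *copy* a constant vector $g$ into a state $a$, an agent runs

$$\dot a=\gamma\psi(g-a) \tag{16}$$

for time $\tau$.

To *broadcast* $a$ from agent $k$, that agent holds $a_k$ fixed. Every other agent runs the following two equations in turn, each for time $(n-1)T$:

$$\dot a_i=\gamma\sum_{j\in N_i(t)}\psi\big((a_j-a_i)_+\big),\qquad \dot a_i=-\gamma\sum_{j\in N_i(t)}\psi\big((a_i-a_j)_+\big). \tag{17}$$

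*Lemma 9:* Under Assumption 1, (16) and (17) have unique forward solutions. Their solution maps are nonexpansive in the maximum norm, where $g$ is included among the arguments for (16). From any initial values, a copy ends with $a=g$, and a broadcast ends with $a_i=a_k$ for all $i$.

*Proof:* It suffices to treat one component. The right-hand sides are continuous in the state, so local solutions exist.

Let $a$ and $\tilde a$ solve either equation in (17). At an index $i$ that maximizes $a_i-\tilde a_i$, we have $a_j-a_i\le\tilde a_j-\tilde a_i$ for all $j$. Since $\psi$ is increasing, $\dot a_i\le\dot{\tilde a}_i$. Thus $\max_i(a_i-\tilde a_i)$ does not increase.

This gives order preservation, nonexpansiveness and uniqueness. Comparison with constant solutions gives boundedness. The same argument applies to the pair $(a,g)$ in (16). By the choice of $\gamma$, $|g-a|$ reaches zero within time $\tau$.

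In the first half of a broadcast, all states are nondecreasing, so the set $J=\{i:a_i\ge a_k\}$ can only grow. If $J\ne\mathcal I$, then within time $T$ some $i\notin J$ receives from a member of $J$ for an uninterrupted time $\tau$. During that time, $\dot a_i\ge\gamma\psi(a_k-a_i)$ as long as $a_i<a_k$, so $i$ joins $J$. Hence the first half ends with all $a_i\ge a_k$.

In the second half, these inequalities persist by comparison with the constant solution $a_k$. The symmetric argument shows that it ends with all $a_i\le a_k$. ■

### B. Distributed Optimization Algorithm With $3m$ States

Each agent has three states $x_i,b_i,c_i\in\mathbb R^m$. For a constant $h>0$, the agents repeat the following *frame*. States that are not mentioned in an operation are held fixed.

1. Broadcast $x$ from agent 1.
2. Every agent copies $x_i$ into $c_i$.
3. For $k=1,\dots,n$ in turn: agent $k$ copies $\nabla f_k(x_k)$ into $b_k$; then $b$ is broadcast from agent $k$; then every agent runs $\dot c_i=-hb_i/(n\tau)$ for time $\tau$.
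4. Every agent copies $P_{\mathcal H}(c_i)$ into $x_i$.

Denote the length of a frame by $\Delta$.

*Theorem 2:* Let Assumption 1 hold, with the graph possibly directed. Let each $f_i$ be convex with an $L$-Lipschitz gradient, let (15) have a solution, and let $0<h<2/L$.

(a) The right-hand side of the algorithm is $\alpha$-Hölder on bounded sets, uniformly in time. From every initial state, all $x_i(t)$ converge to the same solution of (15).

(b) For the costs (1), with $\mathcal H=\mathbb R^m$, $h=1$ and nominal initial state zero, Assumption 3 holds. The nominal solutions are globally uniformly exponentially stable, and $x_i(t)=\bar\theta$ for all $t\ge\Delta$ from every initial state.

*Proof:* (a) The regularity follows from that of $\psi$ and the Lipschitz continuity of $\nabla f_i$ and $P_{\mathcal H}$.

Let $\xi$ be the value of $x_1$ at the start of a frame. By Lemma 9, the first two operations give $x_i=c_i=\xi$ for all $i$. The third gives $c_i=\xi-h\nabla f(\xi)$. Thus the frame ends with

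$$x_i=P_{\mathcal H}(\xi-h\nabla f(\xi)),\qquad i\in\mathcal I.$$

These values converge by Lemma 3. After the first frame, each component of $x_i(t)$ always lies between its values at the two ends of the current frame. Hence $x_i(t)$ converges as well.

(b) Here $\xi-\nabla f(\xi)=\bar\theta$. After one complete frame, $x_i=\bar\theta$, and $x_i$ never moves again. After two complete frames,

$$x_i=c_i=\bar\theta,\qquad b_i=\bar\theta-\theta_n,$$

whatever the earlier state was. Any interval of length $3\Delta$ contains two complete frames. Therefore two solutions with the same data and signal coincide after time $3\Delta$.

By Lemma 9 and the linearity of the remaining operations, the solution over any interval of length at most $3\Delta$ is Lipschitz in its initial state and in $\theta$. The constant is independent of the signal and the starting time. Together with the preceding paragraph, this proves global uniform exponential stability and Assumption 3(c).

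Finally, $w(t;\theta)$ equals the solution started from zero at time $\max\{0,t-3\Delta\}$, and $w(t;0)=0$. The same Lipschitz estimate gives Assumption 3(b). ■

*Remark 3:* The state $b_i$ is reused for all $n$ gradients, and each broadcast erases its previous content exactly. Thus the left inequality in (12) fails. The frame has length of order $n^2T$; the construction is meant to establish the gap in memory, and its speed has not been optimized.

## V. Examples

Three linear algorithms for the costs (1), on undirected admissible graphs, show the role of the assumptions in Theorem 1.

The zero-gradient-sum algorithm [4] reduces to

$$\dot x_i=\sum_{j\in N_i(t)}(x_j-x_i),\qquad x_i(0)=\theta_i.$$

It has $d=m$ and satisfies Assumptions 2, 3(a) and 3(b). It violates 3(c), because a disturbance of $\sum_ix_i$ persists forever.

The constant-gain algorithm

$$\dot x_i=\sum_{j\in N_i(t)}(x_j-x_i)-(x_i-\theta_i)$$

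also has $d=m$ and is exponentially stable. It violates 3(a), since convergence of all $x_i$ to $\bar\theta$ would force $\dot x_i\to\theta_i-\bar\theta$.

Finally, let each agent keep an estimate $y_{ik}$ of every $\theta_k$, and run

$$\dot y_{ik}=\sum_{j\in N_i(t)}(y_{jk}-y_{ik})+\mathbf 1_{\{i=k\}}(\theta_k-y_{ik}),\qquad \dot x_i=\frac1n\sum_{k=1}^ny_{ik}-x_i.$$

For each $k$, this is a consensus system with a fixed leader $\theta_k$, which is uniformly exponentially stable under Assumption 1 [24]. It satisfies Assumptions 2 and 3 with $d=(n+1)m$. Thus Lipschitz algorithms can meet all the requirements when they have enough states.

## VI. Conclusion

This paper compared Lipschitz and finite-time algorithms on jointly connected graphs with connectivity period $T\ge2n\tau$. For fixed $m$, exact optimization with uniformly bounded, uniformly exponentially stable solutions requires at least order $n^{1/3}$ states per agent if the dynamics are uniformly Lipschitz. With labels and a common clock, $3m$ states suffice for every Hölder exponent below one. Finite-time convergence therefore changes what a network with limited memory can do, even when the objective is only asymptotic.

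Two questions are not settled here: the exact growth of the Lipschitz memory requirement, and whether a bound for general Lipschitz algorithms also holds when the graph is connected at every instant.
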